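# The Price of Choosing the Loss in High-Dimensional Mean Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When regression errors are heavy-tailed, asymmetric and heteroscedastic, different robust losses estimate different vectors, and the least biased loss depends on the unknown error law. How close can a data-driven procedure come to an oracle that knows which loss to use? We answer this question for well-conditioned sub-Gaussian covariates and errors with a moment of order $k\in(1,2]$. Let $\gamma=1-1/k$, and let $M\in[8,n^{\gamma/2}]$ measure this moment relative to the bulk of the errors.

Choosing the Huber parameter of the RA-Lasso of Fan, Li and Wang costs $M(\log n/n)^{\gamma}$ in $L_2$ error. Now allow all convex losses that have a Lipschitz derivative, are strongly convex near zero and are linear outside a fixed interval. The cost of choosing becomes
$$M^{3k/(5k-2)}(\log n/n^3)^{(k-1)/(5k-2)},$$
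which is $M^{3/4}n^{-3/8}(\log n)^{1/8}$ under a second moment. Neither upper bound depends on the dimension. We prove matching lower bounds, logarithms included, when $p\ge\sqrt n$ in the first case and when the sparsity exceeds an explicit small power of $n$ in the second. They hold for all estimators, even if some loss in the family is known to have no bias. For bounded, nonsparse coefficients and $p\le cn$, a polynomial-time algorithm attains the optimal rate.

## 1. Introduction

A robust loss protects a regression fit from heavy-tailed errors, but it may change what is being estimated. For conditionally symmetric errors, every even convex loss targets the mean regression. For asymmetric errors that depend on the covariates, each loss has its own population minimizer.

Fan, Li and Wang (2014, 2017) made this observation the basis of the RA-Lasso, an $L_1$-penalized Huber regression whose parameter $\alpha$ may vary with the sample size. They split its error into approximation and estimation errors, and compared the approximation errors of the Huber and Catoni losses. They argued that the method accommodates all types of errors once it is well tuned. Their simulations tune it by minimizing the true estimation error over independent data sets, which requires knowing the coefficients.

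Later work on choosing the loss falls into two groups. The first calibrates the Huber parameter to the moments or the scale of the errors. Sun, Zhou and Fan (2020) found the calibration that is optimal in the worst case, including for infinite variance. Loh (2021) and Wang, Zheng, Zhou and Zhou (2021) gave data-driven calibrations. The second group learns the shape of the loss (Chichignoud and Lederer, 2014; Kao, Xu and Zhang, 2024; Feng, Kao, Xu and Samworth, 2024; Compton and Schramm, 2026). It assumes that the errors are symmetric or independent of the covariates. The candidate losses then share their target, apart from an intercept, and differ only in precision.

This leaves a basic question. Suppose that some loss has little or no bias for the data at hand, but we do not know which. How much of its advantage can be recovered? For a univariate mean, rare unobserved outliers are known to limit such gains (Devroye, Lerasle, Lugosi and Oliveira, 2016; Dang, Lee, Song and Valiant, 2023). In regression, the bias is a vector of dimension $p$ and the losses form an infinite-dimensional family. To our knowledge, the cost of the choice has not been determined.

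We determine it for the Huber family and for a nonparametric family of convex losses. For the Huber family, we construct models in which a suitably tuned RA-Lasso has the light-tail rate, while no estimator improves on the worst-case calibration. For the larger family, the choice is as hard as estimating $m_n$ parameters from the heavy-tailed errors, where $m_n$ is about $n^{2(k-1)/(5k-2)}$ for a fixed moment bound. Below this dimension, knowing that an unbiased loss exists does not improve the rate. Above it, the minimax rate stays flat over a range of dimensions and then joins the light-tail rate.

The exponent has a simple origin. Cut the residual axis into $m$ cells. On each cell the derivative of the loss can be bent by $1/m$, which moves its target by about $m^{-2}\sqrt{\log m}$. These $m$ movements can be orthogonal, giving exponentially many targets at mutual distance $m^{-3/2}\sqrt{\log m}$. Only the rare large errors reveal which target is the mean, and they resolve distances of order $M(m/n)^{1-1/k}$. Equating the two quantities gives $m_n$.

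Section 2 states the model and the lower bounds. Section 3 gives matching oracle inequalities, and Section 4 gives a polynomial-time algorithm for the nonsparse case. Section 5 collects the resulting minimax rates. All proofs are in Section 6.

## 2. Lower bounds for choosing the loss

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where
$$y=x^T\beta^*+\epsilon,\qquad E(\epsilon\mid x)=0,\qquad \|\beta^*\|_0\le s. \tag{2.1}$$
Fix $k\in(1,2]$, $\kappa_l\in(0,1/4]$ and $\kappa_0\ge2$. Put $\gamma=1-1/k$ and $D=s\log(ep/s)$. We assume:

- **(C1)** $E[\{E(|\epsilon|^k\mid x)\}^2]\le M^{2k}$, where $8\le M\le n^{\gamma/2}$.
- **(C2)** $\lambda_{\min}(E[xx^TI(|\epsilon|\le1)])\ge\kappa_l$.
- **(C3)** $E\exp\{(x^Tv)^2/\kappa_0^2\}\le2$ for every unit vector $v$.

These conditions parallel those of Fan, Li and Wang, with errors that may depend on $x$. The indicator in (C2) fixes the unit of $y$ so that the bulk of the errors has size one. Thus $M$ compares the tails with the bulk.

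We describe a convex loss by its derivative $\psi$, called its *score*, and write
$$\hat\beta_{\psi,\lambda}\in\arg\min_\beta\ \frac1n\sum_{i=1}^n\ell_\psi(y_i-x_i^T\beta)+\lambda\|\beta\|_1,\qquad \ell_\psi(u)=\int_0^u\psi(t)\,dt. \tag{2.2}$$
The Huber score is $\psi_\tau(u)=\max\{-\tau,\min(u,\tau)\}$. Up to a factor of two in $\lambda$, it gives the RA-Lasso with $\alpha=1/\tau$.

Fix $B\ge3$. We consider two families:

- $\mathcal H=\{\psi_\tau:2\le\tau<\infty\}$.
- $\mathcal C$ consists of the Lipschitz functions with $\psi(0)=0$ such that, almost everywhere, $0\le\psi'\le1$, $\psi'\ge1/B$ on $[-2,2]$, and $\psi'=0$ outside $[-B,B]$.

For a large enough $B$, the family $\mathcal C$ contains Huber, asymmetric Huber and Catoni scores with fixed, sufficiently large cutoffs.

Throughout, positive constants $c,C$ and those implicit in $\asymp$ depend only on $k,\kappa_l,\kappa_0,B$. We assume that $n$ exceeds such a constant. Estimators may be randomized.

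For a bounded score, define
$$b(\psi)=\|E[x\psi(\epsilon)]\|_2,\qquad \nu(\psi)^4=E[\{E(\psi^2(\epsilon)\mid x)\}^2],$$
$$R(\psi)=b(\psi)+\{1+\nu(\psi)\}\sqrt{D/n}+\|\psi\|_\infty D/n.$$
The loss has no approximation error, in the sense that $\beta^*$ minimizes its population risk, exactly when $b(\psi)=0$. The next lemma describes what an oracle can achieve. Its proof follows the usual analysis of regularized $M$-estimators (Negahban, Ravikumar, Wainwright and Yu, 2012).

**Lemma 1.** *Assume (2.1) and (C1)–(C3). Let $\psi$ be bounded and nondecreasing, with $\psi(u)-\psi(u')\ge(u-u')/B$ for $-2\le u'\le u\le2$. There is a constant $C_1\ge1$ with the following property. If $R(\psi)\le c$ and $C_1R(\psi)\le\sqrt s\lambda\le2C_1R(\psi)$, then with probability at least $1-e^{-4D}-e^{-cn}$, minimizers in (2.2) exist and all satisfy*
$$\|\hat\beta_{\psi,\lambda}-\beta^*\|_2\le CR(\psi).$$

Two special cases serve as benchmarks. If $\psi\in\mathcal C$ has $b(\psi)=0$, the error is $O(\sqrt{D/n})$, however large $M$ is. In general, (C1) and (C3) give $b(\psi_\tau)\le CM^k\tau^{1-k}$ and $\nu(\psi_\tau)^2\le M^k\tau^{2-k}$. Hence
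$$R(\psi_\tau)\le CM(D/n)^\gamma\qquad\text{for }\tau=M(n/D)^{1/k}. \tag{2.3}$$
We call this the worst-case calibration.

For a family $\Psi$, let $\mathcal P_s(\Psi)$ be the set of laws that satisfy (2.1) and (C1)–(C3) and have $b(\psi)=0$ for some $\psi\in\Psi$. Define
$$m_n=\Big\lceil\Big(\frac{n^{2\gamma}\log n}{M^2}\Big)^{1/(2\gamma+3)}\Big\rceil,\qquad \pi_{\mathcal H}=M\Big(\frac{\log n}n\Big)^\gamma,\qquad \pi_{\mathcal C}=M\Big(\frac{m_n}n\Big)^\gamma.$$
Then $n^{\gamma/4}\le m_n\le n^{1/4}\log n$, and
$$\pi_{\mathcal C}\asymp m_n^{-3/2}\sqrt{\log m_n}\asymp M^{3k/(5k-2)}\Big(\frac{\log n}{n^3}\Big)^{(k-1)/(5k-2)}. \tag{2.4}$$

**Theorem 1.** *Let $1\le s\le p/2$ and $8\le M\le n^{\gamma/2}$, and let $\hat\beta$ be any estimator.*

*(a) Under some law in $\mathcal P_1(\{\psi_\tau:2\le\tau\le3\})$, with probability at least $1/3$,*
$$\|\hat\beta-\beta^*\|_2\ge cM\Big\{\frac{\log\min(p,n)}n\Big\}^\gamma.$$

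*(b) Under some law in $\mathcal P_s(\mathcal C)$, with probability at least $1/3$,*
$$\|\hat\beta-\beta^*\|_2\ge cM\Big\{\frac{\min(s,m_n)}n\Big\}^\gamma.$$

*In both parts one can take $x\sim N(0,I_p)$, $\|\beta^*\|_2\le1$, and an unbiased loss that is an even function.*

Take $p=n$ and $s=1$ in part (a). The RA-Lasso with the right $\alpha\in[1/3,1/2]$ has no bias and has error $O(\sqrt{\log n/n})$. Yet no estimator improves on the order of (2.3) uniformly over these laws. The ratio of the two rates is $M(n/\log n)^{1/k-1/2}$. Even with a finite variance, it can be as large as $n^{1/4}$.

## 3. Attaining the lower bounds

We fit a list of candidates on the first half of the sample and select one on the second half. Each score in the list is combined with each $\lambda\in\{2^{-j}:0\le j\le\log_2n\}$. If (2.2) has no minimizer, the candidate is set to zero.

Selection uses a median-of-means tournament, an idea taken from Birgé (2006) and Lugosi and Mendelson (2020). Given candidates $\beta_1,\dots,\beta_L$, divide the second half into $\lceil8\log(Ln)\rceil$ blocks of equal size, discarding any remainder. Put
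$$Z_{jl}=\operatorname{sgn}\{x^T(\beta_l-\beta_j)\}\,\{y-x^T(\beta_j+\beta_l)/2\}.$$
Say that $j$ *beats* $l$ if more than half of the block averages of $Z_{jl}$ are negative. Select an index $\hat\jmath$ that minimizes
$$\rho_j=\max\{\|\beta_l-\beta_j\|_2:\ j\text{ does not beat }l\}.$$

**Lemma 2.** *Assume (2.1) and (C1)–(C3). For fixed candidates with $\log(Ln)\le cn$, with probability at least $1-1/n$,*
$$\|\beta_{\hat\jmath}-\beta^*\|_2\le C\min_j\|\beta_j-\beta^*\|_2+CM\{\log(Ln)/n\}^\gamma.$$

Let $\hat\beta_{\mathcal H}$ be the estimator obtained from the scores $\psi_\tau$ with $\tau=2+j/n$, $0\le j\le n^2$. It requires no knowledge of $s$, $k$ or $M$.

For $\mathcal C$, a uniform net is too large, since $e^{Cm}$ functions approximate $\mathcal C$ only to accuracy of order $1/m$. However, we need only approximate the vector $E[x\psi(\epsilon)]$. Random step functions do this more accurately, without any knowledge of the law of $(x,\epsilon)$.

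A *dyadic partition* of $[-B,B)$ is one obtained by repeatedly halving cells. Define a distribution $\Pi_m$ on scores as follows.

1. Choose uniformly a dyadic partition $I_1<\dots<I_K$ among those with $K\le4m+1$ cells.
2. Choose uniformly a pair of nonnegative integers $(K_-,K_+)$ with sum at most $K$.
3. Let the first $K_-$ of $U_1,\dots,U_K$ equal $-\infty$ and the last $K_+$ equal $+\infty$. Let the others be the order statistics of independent uniform variables on $[-B,B]$.
4. Set
$$\tilde\psi(u)=\psi_2(u)/B-B+\sum_{j=1}^K|I_j|\,I(u>U_j). \tag{3.1}$$

Each such score is bounded by $B+1$ and has the monotonicity required in Lemma 1.

**Lemma 3.** *Assume (C3). There is a constant $C_2$ such that, for every $\psi\in\mathcal C$ and every $m\ge2$,*
$$\Pi_m\Big\{\tilde\psi:\ \big\|E[x(\tilde\psi-\psi)(\epsilon)]\big\|_2\le Cm^{-3/2}\sqrt{\log m}\Big\}\ge e^{-C_2m}.$$

Let $\hat\beta_{\mathcal C}$ be the estimator obtained by adding $\lceil e^{C_2m_n}\log n\rceil$ independent draws from $\Pi_{m_n}$ to the Huber list.

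**Theorem 2.** *Assume (2.1) and (C1)–(C3). Each inequality below holds with probability at least $1-e^{-4D}-C/n$, provided that the infimum in it is at most $c$:*
$$\|\hat\beta_{\mathcal H}-\beta^*\|_2\le C\Big\{\inf_{\psi\in\mathcal H}R(\psi)+\pi_{\mathcal H}\Big\},$$
$$\|\hat\beta_{\mathcal C}-\beta^*\|_2\le C\Big\{\inf_{\psi\in\mathcal H\cup\mathcal C}R(\psi)+\pi_{\mathcal C}\Big\}.$$

Theorem 2 does not assume that any loss is exactly unbiased, that the errors have a density, or that the population minimizers are sparse.

If $k<2$ or $M\to\infty$, neither remainder can be reduced in order, whatever the estimator and the leading constant. To see this, apply Theorem 1(a) with $(s,p)=(1,n)$ and Theorem 1(b) with $(s,p)=(m_n,2m_n)$. The two infima are then $o(\pi_{\mathcal H})$ and $o(\pi_{\mathcal C})$, respectively.

## 4. A polynomial-time algorithm without sparsity

The estimator $\hat\beta_{\mathcal C}$ fits exponentially many losses. When $p\le cn$, the search can be replaced by eigenvector computations. At any given $\beta$, the population gradients of all losses in $\mathcal C$ lie near one subspace of dimension at most $2m_n$. We estimate this subspace and take a robust least-squares step within it.

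Suppose that $\|\beta^*\|_2\le\rho$ for a known constant $\rho$, and put $m=\min(p,m_n)$. Compute the second-moment matrix $\hat\Sigma$ of the covariates on half of the sample. Replace $x$ by $\hat\Sigma^{-1/2}x$ and start from $\beta=0$.

For $i=\lceil\log^2n\rceil,\dots,2,1$, take two fresh batches, each of size $q=\lfloor n/(8i^2)\rfloor$. Write $e=y-x^T\beta$ for the current residual and perform two steps.

1. For $t\in[-B,B]$, let $\hat\Gamma(t)$ be the average of $x\{I(e>t)-I(0>t)\}$ over the first batch. Let $P$ project onto the leading $\min(2m,p)$ eigenvectors of $\int_{-B}^B\hat\Gamma(t)\hat\Gamma(t)^Tdt$.
2. Let $\hat z$ be the average of $Px\,\psi_\tau(e)$ over the second batch, with $\tau=M(q/m)^{1/k}$. Replace $\beta$ by the projection of $\beta+\hat z$ onto the centered ball of radius $\rho\|\hat\Sigma^{1/2}\|_{\rm op}$.

Return $\tilde\beta=\hat\Sigma^{-1/2}\beta$, or zero if $\hat\Sigma$ is singular. The integral in Step 1 is a finite sum. It is a residual version of the cumulative slicing matrix of Zhu, Zhu and Feng (2010), which originates in sliced inverse regression (Li, 1991).

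**Theorem 3.** *Assume (2.1) with $s=p\le cn$, (C1)–(C3), and $\|\beta^*\|_2\le\rho$. With constants that may also depend on $\rho$, with probability at least $4/5$,*
$$\|\tilde\beta-\beta^*\|_2\le C\Big[\inf_{\psi\in\mathcal C}b(\psi)+\sqrt{p/n}+M\{\min(p,m_n)/n\}^\gamma\Big].$$

## 5. Minimax rates

For a set of laws $\mathcal P$, let $\mathfrak M(\mathcal P)$ be the infimum of those $r$ for which some estimator satisfies $P(\|\hat\beta-\beta^*\|_2>r)\le1/4$ under every law in $\mathcal P$.

**Theorem 4.** *Let $8\le M\le n^{\gamma/2}$. In (a) and (b), assume $1\le s\le p/2$ and $D\le cn$.*

*(a) If $p\ge\sqrt n$, then $\mathfrak M\{\mathcal P_s(\mathcal H\cap\mathcal C)\}\asymp\sqrt{D/n}+\pi_{\mathcal H}$.*

*(b) If $s\ge m_n$, then $\mathfrak M\{\mathcal P_s(\mathcal C)\}\asymp\sqrt{D/n}+\pi_{\mathcal C}$.*

*(c) If $2\le p\le cn$, the minimax rate over the laws in $\mathcal P_p(\mathcal C)$ with $\|\beta^*\|_2\le1$ is*
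$$\sqrt{p/n}+M\{\min(p,m_n)/n\}^\gamma,$$
*and it is attained in polynomial time. If no unbiased loss is assumed to exist, the rate is $M(p/n)^\gamma$, provided that this quantity is at most $c$.*

The last rate is the usual heavy-tail benchmark and is included for comparison. We add three remarks.

1. Take $k=3/2$ and $M$ fixed in (c), and ignore logarithms. The rate is $(p/n)^{1/3}$ up to $p=n^{2/11}$. It then stays at $n^{-3/11}$ until $p=n^{5/11}$, after which it is $\sqrt{p/n}$. In high enough dimension, not knowing the loss costs only a constant factor.

2. For $k=2$, the worst-case calibration gives $M\sqrt{D/n}$. Under the conditions of (b), an unknown unbiased loss improves this to $\sqrt{D/n}+M^{3/4}n^{-3/8}(\log n)^{1/8}$, and no further. For bounded $M$ the two expressions have the same order, in agreement with the optimality of the RA-Lasso.

3. Two questions remain open. For $s<m_n$, Theorem 1(b) and (2.3) determine the rate over $\mathcal P_s(\mathcal C)$ only up to a factor $\{\log(ep/s)\}^\gamma$. We also do not know whether the rate in (b) can be attained in polynomial time when $p\gg s$.

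## 6. Proofs

We first record two consequences of the assumptions. If $|f|\le I_A$ and $P(A)\le q\le1$, then
$$\|E(xf)\|_2\le Cq\sqrt{1+\log(1/q)}. \tag{6.1}$$
Indeed, Jensen's inequality and (C3) give $E(|x^Tv|\mid A)\le\kappa_0\sqrt{\log\{2/P(A)\}}$ for unit $v$. Also, for all $v$,
$$E[I(|\epsilon|\le1)\min\{(x^Tv)^2,1\}]\ge c\min(\|v\|_2^2,1),\qquad E|x^Tv|\ge c\|v\|_2. \tag{6.2}$$
For unit $v$, (C3) gives a constant $T\ge1$ with $E[(x^Tv)^2I(|x^Tv|>T)]\le\kappa_l/2$. By (C2), the first expectation in (6.2) is then at least $\kappa_l/(2T^2)$, and the second is no smaller. General $v$ follows from homogeneity and the inequality $\min(r^2z^2,1)\ge\min(r^2,1)\min(z^2,1)$.

**Proof of Lemma 1.** Let $\|g\|_{(s)}$ be the Euclidean norm of the $s$ coordinates of $g$ that are largest in absolute value. The other coordinates are bounded by $\|g\|_{(s)}/\sqrt s$, so
$$g^Tv\le\|g\|_{(s)}(\|v\|_2+\|v\|_1/\sqrt s). \tag{6.3}$$
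Moreover, $\|g\|_{(s)}\le2\max_{w\in\mathcal N}g^Tw$ for a fixed set $\mathcal N$ of at most $\binom ps5^s\le e^{3D}$ unit vectors.

Take $g=n^{-1}\sum_ix_i\psi(\epsilon_i)$. For unit $w$ and $j\ge2$, the Cauchy–Schwarz inequality and (C3) give
$$E|\psi(\epsilon)x^Tw|^j\le j!\,C^j\nu(\psi)^2\|\psi\|_\infty^{j-2}.$$
Bernstein's inequality and a union bound over $\mathcal N$ give $\|g\|_{(s)}\le C_1R(\psi)/2\le\sqrt s\lambda/2$ with probability at least $1-e^{-4D}$.

Next let $\mathcal W=\{w:\|w\|_2=1,\ \|w\|_1\le5\sqrt s\}$. With probability at least $1-e^{-cn}$,
$$\inf_{w\in\mathcal W}\frac1n\sum_iI(|\epsilon_i|\le1)\min\{(x_i^Tw)^2,1\}\ge c. \tag{6.4}$$
To see this, apply symmetrization, contraction and (6.3). They bound the expected uniform deviation of this average from its mean by $CE\|n^{-1}\sum_i\omega_ix_i\|_{(s)}$, where the $\omega_i$ are random signs. The sub-Gaussian maximal inequality over $\mathcal N$ bounds this by $C\sqrt{D/n}\le CR(\psi)$. Now (6.2) and the bounded differences inequality give (6.4).

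Work on both events. Let $0<r\le1$ and $\|v\|_2=r$, and suppose that the objective at $\beta^*+v$ does not exceed its value at $\beta^*$. Put
$$\delta(v)=\frac1n\sum_i\{\ell_\psi(\epsilon_i-x_i^Tv)-\ell_\psi(\epsilon_i)+\psi(\epsilon_i)x_i^Tv\}.$$
Every summand is nonnegative, and
$$0\le\delta(v)\le g^Tv+\lambda(2\sqrt sr-\|v\|_1)\le\tfrac\lambda2(5\sqrt sr-\|v\|_1).$$
Hence $v/r\in\mathcal W$. When $|\epsilon_i|\le1$, the $i$th summand is at least $\min\{(x_i^Tv)^2,1\}/(2B)$. Thus (6.4) gives $cr^2\le\frac52\lambda\sqrt sr$.

This is impossible for $r=C\sqrt s\lambda$ with $C$ large, and this $r$ is at most one when $R(\psi)\le c$. The objective therefore exceeds its value at $\beta^*$ on the whole sphere of radius $r$ around $\beta^*$. Convexity completes the proof. $\square$

**Proof of Theorem 1.** Both parts use one construction.

*Step 1: parameters.* We choose an integer $m\in[2,p]$ and a family $\mathcal A$ of $L\ge2$ subsets of $\{1,\dots,m\}$, all of the same size $s'$.

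- For (a), take $m=\min(p,\lceil n^{\gamma/8}\rceil)$ and all singletons. Thus $s'=1$ and $L=m$.
- For (b), take $s'=\min(s,m_n)$ and $m=2s'$. The Varshamov–Gilbert bound gives a binary code of length $s'$, distance at least $s'/4$, and size $L\ge e^{s'/8}$. Each codeword selects one element from each pair $\{2j-1,2j\}$.

For a small constant $c_0$, put
$$\eta=\frac{\log L}{50n},\qquad r=c_0M\eta^\gamma,\qquad H=\frac r\eta,\qquad a=\frac r{\sqrt{s'}},\qquad h=\frac1{4m}.$$
Let $\beta_A$ equal $a$ on $A$ and zero elsewhere. These vectors have norm $r$ and mutual distance at least $r/\sqrt2$. Uniformly in the parameters, $\eta\to0$, $r\to0$ and $H=c_0M\eta^{-1/k}\to\infty$.

Let $x\sim N(0,I_p)$ and $\mu_m=E\max_{j\le m}|x_j|\asymp\sqrt{\log m}$. We claim that
$$a\le\frac{h\mu_m}{32m},\qquad P(|x^T\beta_A|>h/6)\le n^{-2}. \tag{6.5}$$
In (a), both statements follow from $a=r\le n^{-\gamma/2}\log n$ and $m\le2n^{\gamma/8}$. In (b), $\log L\le m_n$, so (2.4) gives
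$$r\le Cc_0m_n^{-3/2}\sqrt{\log m_n}\le Cc_0m^{-3/2}\sqrt{\log m}.$$
The first statement follows for small $c_0$. The second follows from $h/r\ge c\sqrt{m_n/\log m_n}$ and the Gaussian tail bound.

*Step 2: the laws.* Put $t_j=2+(4j-2)h$ for $j\le m$. The windows $[t_j-2h,t_j+2h]$ tile $[2,3]$. Let $J$ maximize $|x_j|$ over $j\le m$, and let $S=\operatorname{sgn}(x_J)$. For a given $A$, write $u=x^T\beta_A$ and $z=u/r\sim N(0,1)$. Put $w=(1-\eta)/2$.

Let $\omega$ be a random sign and $W$ a standard exponential variable, independent of each other and of $x$. Define $Q_A$ by the following conditional law of $y$ given $x$:
$$y=\begin{cases}0&\text{with probability }w,\\ St_J&\text{with probability }w/2,\\ -S(t_J+h)&\text{with probability }w/4,\\ -S(t_J-h)&\text{with probability }w/4,\\ \omega H[1+\{1+2(\omega z)_+\}W]&\text{with probability }\eta.\end{cases}$$
The first four lines do not depend on $A$ and contribute zero to $E(y\mid x)$. The last contributes $\eta Hz=u$.

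Let $\mathcal E=\{|u|\le h/6\}$. Define $P_A$ as $Q_A$, except that $y=u$ outside $\mathcal E$. Then $P_A$ satisfies (2.1) with $\beta^*=\beta_A$.

Condition (C3) holds because $x$ is standard Gaussian. Condition (C2) holds because $P(|\epsilon|\le1\mid x)\ge w\ge1/4$. Finally,
$$E(|\epsilon|^k\mid x)\le4^k+C\eta H^k(1+|z|)^k,\qquad \eta H^k=c_0^kM^k.$$
Since $M\ge8$, (C1) holds for small $c_0$.

*Step 3: an unbiased loss exists.* Let $\psi$ be odd and constant on $[3,\infty)$. On $\mathcal E$, a response from the last line has $\psi(y-u)=\omega\psi(3)$, which has conditional mean zero. Therefore, under $P_A$,
$$E\{\psi(\epsilon)\mid x\}=wI_{\mathcal E}\{-\psi(u)+SG_J(Su)\}, \tag{6.6}$$
where
$$G_j(v)=\tfrac12\psi(t_j-v)-\tfrac14\psi(t_j+h+v)-\tfrac14\psi(t_j-h+v).$$
If $\psi$ is affine with slope $d$ on the $j$th window, then $G_j(v)=-dv$ for $|v|\le h/6$.

For $j\in A$, symmetry gives $E[x_jSI(J\in A)]=\mu_m/m$. Also $E(|x_j|I_{\mathcal E^c})\le1/n$ by (6.5). Hence
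$$F_1:=E[x_jSI(J\in A)I_{\mathcal E}]\ge\frac{\mu_m}{2m},\qquad F_0:=E[x_juI_{\mathcal E}]=\frac{E[u^2I_{\mathcal E}]}{s'a}\in[0,a]. \tag{6.7}$$
By exchangeability, neither quantity depends on $j\in A$.

For (a), let $A=\{j\}$ and $\psi=\psi_\tau$ with $\tau\in[t_j,t_j+2h]$. Then (6.6) equals
$$wI_{\mathcal E}\{-u-uI(J<j)+SG_j(Su)I(J=j)\}.$$
This is even in each $x_l$ with $l\ne j$. So only the $j$th coordinate of $E[x\psi_\tau(\epsilon)]$ can be nonzero.

At $\tau=t_j+2h$ we have $G_j(v)=-v$, and that coordinate is nonpositive. At $\tau=t_j$, on $\mathcal E\cap\{J=j\}$, we have $v=Su\in[0,h/6]$ and
$$G_j(v)=h/4-3v/4\ge h/8.$$
The coordinate is then at least $w(-2F_0+hF_1/8)$, which is nonnegative by (6.5) and (6.7). By continuity, $b(\psi_\tau)=0$ for some $\tau\in[2,3]$.

For (b), define
$$g_j(t)=\min\{2h/3,\ (5h/6-|t-t_j|)_+\},\qquad \psi(t)=\tfrac12\psi_3(t)+\theta\operatorname{sgn}(t)\sum_{j\in A}g_j(|t|).$$
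This score belongs to $\mathcal C$ for $0\le\theta\le1/2$. For $|v|\le h/6$ we have $g_j(t_j-v)=2h/3$ and $g_j(t_j\pm h+v)=0$. So (6.6) equals
$$wI_{\mathcal E}\{-u+\theta(h/3)SI(J\in A)\}.$$
This is even in each $x_l$ with $l\notin A$, so those coordinates of $E[x\psi(\epsilon)]$ vanish. Each coordinate in $A$ equals $w(-F_0+\theta hF_1/3)$. Choose $\theta=3F_0/(hF_1)$, which lies in $[0,3/16]$ by (6.5) and (6.7). Then $b(\psi)=0$.

*Step 4: testing.* Let $Q_0$ be defined as $Q_A$ with $z$ replaced by zero. Write KL for Kullback–Leibler divergence. The divergence of an exponential law with mean $1+2|z|$ from the standard one is $2|z|-\log(1+2|z|)\le2z^2$. The mean is changed for only one of the two signs $\omega$. Hence
$${\rm KL}(Q_A^n\,\|\,Q_0^n)\le n\eta Ez^2=(\log L)/50.$$

Suppose that a test identifies a uniformly chosen $A\in\mathcal A$ with probability $\xi$. By data processing,
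$${\rm KL}\{{\rm Ber}(\xi)\,\|\,{\rm Ber}(1/L)\}\le(\log L)/50.$$
This forces $\xi<0.6$. Indeed, the left side increases in $\xi\ge1/L$. At $\xi=0.6$ it exceeds $0.02$ for $L=2$, exceeds $0.14$ for $L=3$, and exceeds $0.6\log L-0.68$ for $L\ge4$.

By (6.5), $P_A^n$ and $Q_A^n$ are within total variation $1/n$. An estimator with error below $r/3$ identifies $A$. Therefore its error is at least $r/3$ with probability at least $0.4-1/n\ge1/3$ under some $P_A$. Finally, $\log L\ge c\log\min(p,n)$ in (a), and $\log L\ge s'/8$ in (b). $\square$

**Proof of Lemma 2.** Let $\beta_j$ be a best candidate. Put $r=\|\beta_j-\beta^*\|_2$ and $d=\|\beta_l-\beta_j\|_2$. Then
$$Z_{jl}=\operatorname{sgn}\{x^T(\beta_l-\beta_j)\}\{\epsilon+x^T(\beta^*-\beta_j)\}-|x^T(\beta_l-\beta_j)|/2.$$
By (6.2), $EZ_{jl}\le Cr-cd$. Also $(E|Z_{jl}|^k)^{1/k}\le M+C(r+d)$.

For independent centered variables, the inequality of von Bahr and Esseen (1965) states that $E|\sum_iV_i|^k\le2\sum_iE|V_i|^k$. Let $q\asymp n/\log(Ln)$ be the block size. By Markov's inequality, a block average is within $C(M+r+d)q^{-\gamma}$ of its mean with probability at least $3/4$.

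Since $q$ exceeds a large constant, the average is negative with probability at least $3/4$ whenever $d>d_0:=C(r+Mq^{-\gamma})$. By Hoeffding's inequality and a union bound, $j$ beats every such $l$ with probability at least $1-1/n$.

On this event, $\rho_{\hat\jmath}\le\rho_j\le d_0$. Since $Z_{lj}=-Z_{jl}$, at least one of $j$ and $\hat\jmath$ does not beat the other. Thus $\|\beta_{\hat\jmath}-\beta_j\|_2\le d_0$. $\square$

**Proof of Lemma 3.** We construct a random score that approximates $\psi$, and then compare its law with $\Pi_m$. The approximation is a stratified form of Maurey's sampling argument, as in Makovoz (1996). The strata come from the adaptive subdivision of Birman and Solomjak (1967).

*Step 1: the partition.* The function $\phi=\psi-\psi_2/B$ is nondecreasing, $1$-Lipschitz and constant on each side of $[-B,B]$. Its values lie in $(-B,B)$.

Start from $[-B,B)$. Halve a cell $I$ of depth $l$ whenever $2^{-l}P\{\phi(\epsilon)\in I\}>m^{-2}$. At most $\min(2^l,m^22^{-l})$ cells are halved at depth $l$, and hence at most $4m$ in total.

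Let $I_1<\dots<I_K$ be the final cells, with depths $l_j$ and probabilities $p_j=P\{\phi(\epsilon)\in I_j\}$. At most $4m^22^{-l}$ of them have depth $l$. Consequently,
$$K\le4m+1,\qquad |I_j|p_j\le2Bm^{-2},\qquad \sum_j(l_j-\log_2m)_+\le16m. \tag{6.8}$$

*Step 2: sampling.* Take independent $V_j$, uniform on $I_j$, and put $U_j=\inf\{u:\phi(u)>V_j\}$. These points are ordered and lie in $[-B,B]\cup\{\pm\infty\}$. Define $\tilde\psi$ by (3.1).

Since $\phi(u)=-B+\int_{-B}^BI\{\phi(u)>v\}\,dv$, we have $\tilde\psi-\psi=\sum_jf_j$, where
$$f_j(u)=|I_j|\,[I\{\phi(u)>V_j\}-P\{\phi(u)>V_j\}].$$
The $f_j$ are independent and centered. Almost surely, $|f_j(u)|\le|I_j|\,I\{\phi(u)\in I_j\}$ for all $u$. By (6.1),
$$E_V\big\|E[x(\tilde\psi-\psi)(\epsilon)]\big\|_2^2\le C\sum_j|I_j|^2p_j^2\{1+\log(1/p_j)\}\le Cm^{-3}\log m.$$
For the last inequality, each term is at most $Cm^{-4}\log m$. When $p_j\ge m^{-2}$ this follows from (6.8). Otherwise it follows from the monotonicity of $q^2\{1+\log(1/q)\}$ on $(0,1]$. By Markov's inequality, $\tilde\psi$ has the required accuracy with probability at least $1/2$.

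*Step 3: change of measure.* Counting binary trees shows that there are at most $4^{4m+1}$ admissible partitions. So $\Pi_m$ selects ours with probability at least $4^{-4m-1}$.

Fix the numbers $K_-,K_+$ of infinite locations, and let $K'=K-K_--K_+$. A finite $U_j$ satisfies $\phi(U_j)=V_j$. Since $\phi$ is $1$-Lipschitz, the law of $U_j$ on $[-B,B]$ has density at most $1/|I_j|$. Thus, in Step 2, the finite locations have joint subdensity at most $\prod_j1/|I_j|$, where the product runs over those locations.

Under $\Pi_m$, given the partition, their subdensity on ordered tuples is at least $(K+1)^{-2}K'!/(2B)^{K'}$. The ratio of the two is at most
$$(K+1)^2\,\frac{m^{K'}}{K'!}\prod_j\frac{2^{l_j}}m\le(4m+2)^2e^m2^{16m},$$
by (6.8). The law constructed in Step 2 is therefore at most $e^{Cm}\Pi_m$, which proves the lemma. $\square$

**Proof of Theorem 2.** Choose $\psi$ with $R(\psi)$ at most twice the relevant infimum.

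If $\psi=\psi_\tau$, then $\tau\le n$ because $R(\psi)\le1$. Round $\tau$ down to the grid. This increases $b$ by at most $C/n$ and does not increase the other terms of $R$. So the list contains a score $\tilde\psi$ with $R(\tilde\psi)\le CR(\psi)$.

If $\psi\in\mathcal C$, apply Lemma 3 and (2.4). With probability at least $1-1/n$, some draw satisfies $b(\tilde\psi)\le b(\psi)+C\pi_{\mathcal C}$. Fix the first such draw, which is independent of the data. Since it is bounded by $B+1$, we have $R(\tilde\psi)\le C\{R(\psi)+\pi_{\mathcal C}\}$.

In either case, apply Lemma 1 to $\tilde\psi$ on the first half of the sample. Halving the sample changes $R$ by a bounded factor. The grid contains a suitable $\lambda$, because $R(\tilde\psi)$ is small and $R(\tilde\psi)/\sqrt s\ge n^{-1/2}$.

Finally, apply Lemma 2 conditionally on the candidates. We have $\log(Ln)\le C\log n$ for $\hat\beta_{\mathcal H}$ and $\log(Ln)\le Cm_n$ for $\hat\beta_{\mathcal C}$. $\square$

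**Proof of Theorem 3.** For sub-Gaussian vectors and $p\le n$, the standard bound on sample second moments is $E\|\hat\Sigma-Exx^T\|_{\rm op}\le C\sqrt{p/n}$. So, with probability at least $0.9$, the transformed covariates satisfy
$$\|Exx^T-I_p\|_{\rm op}\le C\sqrt{p/n}. \tag{6.9}$$
On this event, the transformation changes norms, biases and the constants in (C2)–(C3) by bounded factors. We condition on the first half of the sample and work in the new coordinates.

Let $\varrho$ be the expression in brackets in the theorem, and choose $\psi\in\mathcal C$ with $b(\psi)\le C\varrho$. Consider one round, conditionally on the earlier ones. Put $\Delta=\beta^*-\beta$, so that $e=\epsilon+x^T\Delta$. The projection step ensures that $\|\Delta\|_2\le C$.

*Step 1: the gradients lie near a subspace.* Let $\Gamma(t)=E\hat\Gamma(t)$. Define $T:L^2[-B,B]\to\mathbb R^p$ by $Tf=\int f(t)\Gamma(t)\,dt$, and define $\hat T$ from $\hat\Gamma$ in the same way. Writing HS for the Hilbert–Schmidt norm, we have
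$$E[x\psi(e)]=T\psi',\qquad E\|\hat T-T\|_{\rm HS}^2\le Cp/q.$$

Cut $[-B,B]$ at zero and at the $j/m$-quantiles of $e$, $1\le j<m$. This gives at most $m+1$ open intervals, each of which contains $e$ with probability at most $1/m$. By (6.1), $\Gamma$ varies by at most $Cm^{-1}\sqrt{1+\log m}$ on each of them. Thus $T$ is within that order, in Hilbert–Schmidt norm, of an operator of rank at most $m+1$. Its singular values therefore satisfy
$$m\,\sigma_{2m+1}(T)^2\le\sum_{j>m+1}\sigma_j(T)^2\le Cm^{-2}(1+\log m).$$

If $2m\ge p$, then $P=I_p$. Otherwise $m=m_n$, and (2.4) gives
$$\|(I_p-P)T\|_{\rm op}\le\sigma_{2m+1}(T)+2\|\hat T-T\|_{\rm op}\le C\varrho+2\|\hat T-T\|_{\rm HS}.$$
Put $g=E[x\{\psi(e)-\psi(\epsilon)\}]$ and $\zeta=\|(I_p-P)g\|_2$. Since $\|\psi'\|_{L^2}\le\sqrt{2B}$, in both cases $E\zeta^2\le C(n/q)\varrho^2$.

*Step 2: contraction.* The Lipschitz property gives $\|g\|_2\le C\|\Delta\|_2$. Monotonicity, the lower bound on $\psi'$ and (6.2) give $g^T\Delta\ge c\|\Delta\|_2^2$. Hence
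$$c\|\Delta\|_2^2\le C\|\Delta\|_2\|P\Delta\|_2+\zeta\|\Delta\|_2.$$
It follows that $\|P\Delta\|_2^2\ge c\|\Delta\|_2^2-C\zeta^2$, and so
$$\|(I_p-P)\Delta\|_2^2\le(1-c)\|\Delta\|_2^2+C\zeta^2. \tag{6.10}$$

*Step 3: estimation within the subspace.* Condition also on the first batch. By (6.9) and $E(\epsilon\mid x)=0$, we have $\|E(xe)-\Delta\|_2\le C\sqrt{p/n}$.

The $L^2$ norm of $E(|e|^k\mid x)$ is at most $CM^k$. Truncating $e$ at $\tau$ therefore changes $E(xe)$ by at most $CM^k\tau^{1-k}$ in norm. Since $(E\|Px\|_2^4)^{1/2}\le Cm$, the total variance of $\hat z$ is at most $CmM^k\tau^{2-k}/q$. With our choice of $\tau$, and since $2\gamma\le1$,
$$E\|\hat z-P\Delta\|_2^2\le Cp/n+CM^2(m/q)^{2\gamma}\le C(n/q)\varrho^2. \tag{6.11}$$

*Step 4: iteration.* The vectors $(I_p-P)\Delta$ and $P\Delta-\hat z$ are orthogonal. Projection onto a ball containing $\beta^*$ does not increase the error. By (6.10) and (6.11), the round with index $i$ satisfies
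$$E\|\Delta_{\rm new}\|_2^2\le(1-c)E\|\Delta\|_2^2+Ci^2\varrho^2.$$
The final mean squared error is therefore at most
$$C(1-c)^{\log^2n}+C\varrho^2\sum_{i\ge1}i^2(1-c)^{i-1}\le C\varrho^2.$$
Markov's inequality completes the proof. $\square$

**Proof of Theorem 4.** The upper bounds follow from Theorems 2 and 3. For the last assertion of (c), use Lemma 1 and (2.3) with $s=p$.

For the term $\sqrt{D/n}$ in the lower bounds, take standard Gaussian covariates and independent $N(0,1)$ errors. Then (C1)–(C3) hold and every Huber score is unbiased. The sparse Varshamov–Gilbert bound gives $L\ge\max(2,e^{cD})$ vectors that are $s$-sparse, have norm $r$, and are $cr$ apart. Each sample law has divergence $nr^2/2$ from the law with $\beta^*=0$. Step 4 of the proof of Theorem 1 applies with $r=c\sqrt{D/n}$.

Theorem 1 supplies the other terms. In (c), use both lower bounds with $s=\lfloor p/2\rfloor$.

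It remains to prove the lower bound when no unbiased loss is assumed. Use the laws $Q_A$ from the proof of Theorem 1(b), now with $s'=\lfloor p/2\rfloor$. When $M(p/n)^\gamma\le c$, both $r$ and $\eta$ are small. The atom at $y=0$ gives
$$E[xx^TI(|\epsilon|\le1)]\succeq wE[xx^TI(|u|\le1)]\succeq I_p/4,$$
which is (C2). The bound $E(|\epsilon|^k\mid x)\le(3+r|z|)^k+Cc_0^kM^k(1+|z|)^k$ gives (C1). The testing bound in Step 4 applies directly to the $Q_A$ and does not use (6.5). It gives an error of order $r\asymp M(p/n)^\gamma$. $\square$

## References

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

Chichignoud, M. and Lederer, J. (2014). A robust, adaptive M-estimator for pointwise estimation in heteroscedastic regression. *Bernoulli* 20.

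Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Dang, T., Lee, J. C. H., Song, M. and Valiant, P. (2023). Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. *NeurIPS*.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44.

Fan, J., Li, Q. and Wang, Y. (2014). Robust estimation of high-dimensional mean regression. arXiv:1410.2150.

Fan, J., Li, Q. and Wang, Y. (2017). Estimation of high dimensional mean regression in the absence of symmetry and light tail assumptions. *J. R. Statist. Soc. B* 79, 247–265.

Feng, O. Y., Kao, Y.-C., Xu, M. and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *COLT*.

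Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.

Loh, P.-L. (2021). Scale calibration for high-dimensional robust regression. *Electron. J. Statist.* 15.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments. *J. Eur. Math. Soc.* 22.

Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory* 85.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statist. Sci.* 27.

Sun, Q., Zhou, W.-X. and Fan, J. (2020). Adaptive Huber regression. *J. Amer. Statist. Assoc.* 115.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36.

Wang, L., Zheng, C., Zhou, W. and Zhou, W.-X. (2021). A new principle for tuning-free Huber regression. *Statist. Sinica* 31.

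Zhu, L.-P., Zhu, L.-X. and Feng, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *J. Amer. Statist. Assoc.* 105.
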